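\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{argmin}
\newcommand{\E}{\mathbb E}
\newcommand{\T}{\mathbb T}
\newcommand{\Gn}{\mathbb G_n}
\newcommand{\LR}{\mathrm{LR}}

\title{How many rejections does a sigmoid Gaussian process posterior need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The marginally constrained model of Tang and Rao, like the Gaussian process density sampler it extends, is fitted by imputing the proposals discarded by a rejection sampler. The acceptance probability of that sampler sets the cost of each MCMC iteration, but the likelihood does not identify it. We ask what value the posterior gives it as the sample size $n$ grows. With the squared exponential kernel it collapses to zero, even while the density is estimated at a nearly parametric rate. For a fixed lengthscale and a broad class of analytic densities, one iteration needs at least $n^{3/2-o(1)}$ proposals, and this exponent is attained. A Gamma-type prior on the inverse lengthscale does not restore a linear count. With Mat\'ern kernels there is a phase transition. The posterior selects the best possible rejection envelope when the truth is smoother than the prior, and the acceptance probability decays polynomially for a typical rougher truth. At the critical smoothness, it solves an explicit variational problem.
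\end{abstract}

\section{Introduction}

Gaussian process (GP) priors on densities involve normalizing constants that cannot be evaluated. \citet{adams} avoided this difficulty by multiplying a simple centering density by $\sigma(\lambda)$, where $\lambda$ is a GP and $\sigma$ is the logistic function. The observations are then the output of a rejection sampler. \citet{tang} built a conditional version of this model to enforce a known marginal distribution. They fit it with an exact MCMC algorithm that imputes every rejected proposal and evaluates the GP there. The number of rejections therefore determines the size of the covariance matrices in every iteration.

This number has an unusual status. Multiplying $\sigma(\lambda)$ by a function of the constrained coordinates changes the acceptance probability and leaves the density unchanged. Two values of $\lambda$ can fit the data equally well while one needs two proposals per observation and the other a million. Which does the posterior choose?

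One might expect the number of proposals per observation to keep a nondegenerate distribution inherited from the prior. It does stay bounded in probability when the data are simulated from the prior, since a posterior draw of $\lambda$ is then marginally a prior draw. For a fixed true density, we show that the answer can be very different, and that it depends on the kernel.

As a motivating example, take a uniform centering density on $[0,1]$ and data from the density proportional to $e^y$. The best rejection sampler uses $e/(e-1)\approx1.58$ proposals per observation. With a Mat\'ern-$3/2$ kernel, the posterior converges to exactly this value. With a squared exponential kernel and a Gamma prior on the inverse lengthscale, the number of proposals per observation outgrows every power of $\log n$.

\section{Related work}

\citet{tang} prove weak consistency for their model, and point out that a poor centering distribution leads to many rejections. Their algorithm follows \citet{rao}, whose uniform ergodicity theorem assumes an acceptance probability bounded away from zero. The collapse we describe occurs even when the centering distribution is arbitrarily close to the truth.

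Contraction rates for GP priors are given in \citep{vz08,vz09}. \citet{kirichenko} treat the sigmoid link for Poisson intensities, and \citet{kim} give recent results for conditional densities. These theorems concern the density or intensity, and do not distinguish between its representations. We know of no earlier result on the large-sample posterior of the acceptance probability.

In regular parametric models, the posterior of an unidentified parameter approaches its conditional prior given the identified one \citep{poirier,moon}; \citet{li} studies a related question for GP covariance parameters. Here, by contrast, the posterior of an unidentified function concentrates, often on the boundary of its identified set. The closest precedent for our Mat\'ern result is \citet{szabo}, who show in the white noise model how the marginal likelihood shrinks or inflates the scale of a Gaussian prior according to the smoothness of the truth. In our setting the rejection probability acts as a spatially varying prior scale.

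Our proofs borrow several ideas. Excluding a region by comparing prior masses is the method of \citet{castillo}. Theorem~\ref{thm:fixed} uses a quantitative form of the logarithmic derivative argument from value distribution theory \citep{hayman}. Lemma~\ref{lem:trace} is a trace formula in the tradition of \citet{widom}, proved here with the uniformity we need.

\section{Problem statement and results}

We write $z=(x,y)$ for the constrained and unconstrained coordinates, called $(X_A,X_{A^c})$ in \citep{tang}. They range over $\Omega=[0,1]^{d_A}\times[0,1]^{d-d_A}$, where $0\le d_A<d$. The case $d_A=0$ is the model of \citet{adams}. As in the theoretical part of \citep{tang}, the marginal $p_A(x)$ and the centering density $\pi_0(y|x)$ are fixed and strictly positive. We take both to be infinitely differentiable. The model is
\[
f_\lambda(x,y)=p_A(x)\,\frac{\pi_0(y|x)\,\sigma(\lambda(x,y))}{Z_\lambda(x)},\qquad
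Z_\lambda(x)=\int\pi_0(y|x)\,\sigma(\lambda(x,y))\,dy,
\]
with a centered GP prior $\Pi$ on $\lambda$. The normalizer $Z_\lambda(x)$ is the acceptance probability at $x$.

The observations $z_i=(x_i,y_i)$, $i\le n$, are independent draws from
\[
f_0=p_A\pi_0r,\qquad r(x,y)=\frac{e^{g(x,y)}}{\int\pi_0(y'|x)e^{g(x,y')}dy'},
\]
where $g$ is continuous. Put $M(x)=\max_yr(x,y)$. Every continuous $c(x)$ with $0<c<1/M$ gives a function $\lambda=\logit(cr)$ with $f_\lambda=f_0$ and $Z_\lambda=c$. No rejection sampler for $f_0(\cdot|x)$ with proposal $\pi_0(\cdot|x)$ can accept with probability above $1/M(x)$.

Unless we specify the prior, probability statements refer to drawing the data from $f_0$ and then $\lambda$ from the posterior. We write ``w.h.p.'' for ``with probability tending to one''.

\subsection{Collapse under the squared exponential kernel}

Given an inverse lengthscale $A$, let $\lambda$ have covariance $\exp(-A^2|z-z'|^2/2)$, as in the experiments of \citep{tang}. We consider two kinds of prior on $A$.
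\begin{description}
\item[(H1)] $A$ is fixed, or its prior is supported on a compact subset of $(0,\infty)$.
\item[(H2)] For some $\kappa_0>0$ and all large $a$, $\Pi(A>a)\le e^{-a^{\kappa_0}}$ and $\Pi(a\le A\le2a)\ge e^{-a^{2d+1}}$.
\end{description}
Condition (H2) covers Gamma priors on $A$, $A^2$ and $A^d$. The last is the adaptive prior of \citet{vz09}. We prove the next two theorems in Appendix~\ref{app:se}.

\begin{theorem}\label{thm:fixed}
Assume (H1). Suppose that $g$ extends to an entire function with $|g(\zeta)|\le Ce^{C|\zeta|^2}$ on $\mathbb C^d$, and is not a polynomial in $y$. For every $\eta\in(0,1)$ there is a nonrandom set $\mathcal X_\eta$ of $p_A$-probability at least $1-\eta$ such that, w.h.p.,
\[
\sup_{x\in\mathcal X_\eta}Z_\lambda(x)\le n^{-1/2+\eta}.
\]
If $d=1$, $A$ is fixed, and $g$ is a nonzero element of the reproducing kernel Hilbert space (RKHS) of the prior, then these hypotheses hold and also $Z_\lambda\ge n^{-1/2-\eta}$ w.h.p.
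\end{theorem}

\begin{theorem}\label{thm:hier}
Assume (H2). Suppose that $g$ extends to an entire function and is not a function of $x$ alone. For every $\eta\in(0,1)$ there is a nonrandom set $\mathcal X_\eta$ of $p_A$-probability at least $1-\eta$ such that $\sup_{\mathcal X_\eta}Z_\lambda\to0$ in probability. If $g$ is a polynomial, then for some $\gamma>0$, w.h.p.,
\[
\sup_{x\in\mathcal X_\eta}Z_\lambda(x)\le\exp\{-(\log n)^\gamma\}.
\]
\end{theorem}

Informally, the cause lies in the complex plane. The function $\logit(ce^g)$ is singular wherever $ce^g=1$, while sample paths of the prior are entire. The posterior pushes the singularities away by sending $c$ to zero. The density estimate gives no warning of this: in both theorems it converges uniformly at rate $n^{-1/2+o(1)}$ (Lemma~\ref{lem:c2}).

\subsection{A phase transition under Mat\'ern kernels}

Let $\T$ be a flat torus of side at least $2$ containing $\Omega$. Let $e_k(z)=|\T|^{-1/2}e^{ik\cdot z}$, with $k$ in the dual lattice.

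\begin{definition}
A centered GP is of \emph{Mat\'ern type} with smoothness $\alpha$ and amplitude $\tau>0$ if its covariance is $\sum_k\tau_ke_k(z)\overline{e_k(z')}$, where $\tau_k=\tau_{-k}>0$ and $\tau_k=\tau|k|^{-2\alpha-d}(1+O(|k|^{-1}))$.
\end{definition}

The usual Mat\'ern process on $\Omega$ has this form on every large enough torus. Following \citet{bcm}, multiply its kernel by a wide smooth cutoff and periodize. The kernel and its derivatives decay exponentially, so the spectral density changes by an arbitrarily small multiple of $(1+|k|)^{-2\alpha-d-1}$.

To describe a typical truth of given smoothness, we let $g=g_1+G$. Here $g_1$ is a fixed function, and $G$ is either zero or a sample path of a Mat\'ern-type process on $\T$ with smoothness $\beta$, coefficients $\nu_k$ and amplitude $\nu$. With $\omega=d/(2\alpha+d)$, define
\[
\psi(w)=(1-\omega)w^{2\omega}+\omega\,\frac\nu\tau\,w^{2\omega-2},\qquad
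\Phi_x(c)=\int f_0(x,y)^\omega\,\psi\big(1-c\,r(x,y)\big)\,dy,\quad 0\le c\le\frac1{M(x)}.
\]
We prove the following in Appendix~\ref{app:mat}.

\begin{theorem}\label{thm:mat}
Let the prior be of Mat\'ern type with smoothness $\alpha>d/2$ and amplitude $\tau$, and let $g_1\in C^{\beta_1}(\Omega)$ for some $\beta_1>\alpha$.
\begin{enumerate}
\item[(i)] If $G=0$, then $n^{-1}\sum_i|Z_\lambda(x_i)-1/M(x_i)|\to0$ in probability.
\item[(ii)] If $\beta=\alpha$, then for almost every $G$, $n^{-1}\sum_i\dist(Z_\lambda(x_i),\argmin\Phi_{x_i})\to0$ in probability.
\item[(iii)] If $d/2<\beta<\alpha$, there is $\gamma>0$ such that for almost every $G$, $n^{-1}\sum_iZ_\lambda(x_i)\le n^{-\gamma}$ w.h.p.
\end{enumerate}
\end{theorem}

A small perturbation of $\lambda$ enters the log density multiplied by the rejection probability $w=1-\sigma(\lambda)$. A smooth truth favors small prior fluctuations, and hence few rejections. A rough truth favors large ones. In case (ii), $\psi'(w)$ has the sign of $w^2-\nu/\tau$. The minimizer of $\Phi_x$ is therefore $0$ when $\nu\ge\tau$, while for $\nu<\tau$ every minimizer is at least $(1-\sqrt{\nu/\tau})/M(x)$.

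\section{The cost of posterior inference}

Let $N_n$ be the number of proposals made in one iteration of Algorithm~2 of \citep{tang} at stationarity. It equals the number of observed and rejected points on which the GP is then updated. Given $\lambda$ and the data, it is a sum of independent geometric variables with means $1/Z_\lambda(x_i)$ \citep{rao}.

\begin{corollary}\label{cor}
The following hold w.h.p., with limits in probability.
\begin{enumerate}
\item[(a)] In Theorem~\ref{thm:fixed}, $N_n\ge n^{3/2-\eta}$ for each $\eta>0$. In its RKHS case, $\log N_n/\log n\to3/2$.
\item[(b)] In Theorem~\ref{thm:hier}, $N_n/n\to\infty$. For polynomial $g$, $N_n\ge n\exp\{(\log n)^\gamma\}$ for some $\gamma>0$.
\item[(c)] In Theorem~\ref{thm:mat}(iii), $N_n\ge n^{1+\gamma}$ for some $\gamma>0$. In Theorem~\ref{thm:mat}(i) with $d_A=0$, $N_n/n\to M$.
\end{enumerate}
\end{corollary}

\begin{proof}
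Suppose that at least $n/2$ observations have $Z_\lambda(x_i)\le t$. Each of them independently needs at least $1/(2t)$ proposals with probability at least $1/2$, so $N_n\ge n/(16t)$ w.h.p. This gives all the lower bounds. The upper bound in (a) is Markov's inequality, and the limit in (c) follows from Chebyshev's inequality.
\end{proof}

With dense Cholesky factorizations, part (a) means at least $n^{9/2-o(1)}$ operations per iteration in place of $n^3$. These counts are properties of the augmented posterior, so better MCMC moves for the same target cannot reduce them.

\section{Examples}

\subsection{Gumbel regression}
Let $d=2$ and $d_A=1$. Take a truncated normal centering density with mean linear in $x$, and let $f_0(y|x)\propto\exp\{x-y-e^{x-y}\}$. Then $g$ can be taken to be a quadratic polynomial minus $e^{x-y}$. The squared exponential kernel needs at least $n^{3/2-o(1)}$ proposals under (H1), and a superlinear number under (H2). With a Mat\'ern-$3/2$ or $5/2$ kernel, all but $o(n)$ observations have asymptotically optimal acceptance probabilities.

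\subsection{A nearly perfect centering density}
Let $d=1$, $A=1$ and $g(y)=te^{-y^2/2}$ with $t\ne0$. For small $t$, the best rejection sampler almost never rejects. Nevertheless, $g$ lies in the RKHS, so $N_n=n^{3/2+o(1)}$ for every such $t$.

\section{Conclusions}

In sigmoid GP density models, the kernel decides which rejection sampler the posterior uses. For the same smooth truth, a Mat\'ern kernel can select the most efficient one while a squared exponential kernel selects increasingly inefficient ones.

Several questions remain. We have not found the best exponents $\gamma$. For $d_A>0$, Theorem~\ref{thm:mat}(i) leaves $o(n)$ observations uncontrolled, and so does not bound $N_n$ from above. We have kept the centering density and the Mat\'ern hyperparameters fixed. Finally, the results are asymptotic, and they do not say at what sample size the collapse becomes visible.

\appendix
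\section{The squared exponential kernel}\label{app:se}

Symbols introduced in an appendix are local to it. We write $H(f,f')=\|\sqrt f-\sqrt{f'}\|_2$. The inequalities of Anderson, Bernstein and Talagrand, Gaussian concentration and the Cameron--Martin bound are used as in \citep{gn}. In this appendix, $\ell=\log n$.

\subsection{Basics of posterior concentration}

Let $p_n=\Pi(\|\log(f_\lambda/f_0)\|_\infty\le\sqrt{\ell/n})$.

\begin{lemma}[{\citep[Chapter 8]{gv}}]\label{lem:gv}
There is a constant $C_0$ with the following properties.
(a) An event of prior probability at most $p_nn^{-C_0}$ fails w.h.p.
(b) Suppose $n\epsilon_n^2\ge\log(n/p_n)$, and $\mathcal F_n$ is covered by $e^{n\epsilon_n^2}$ Hellinger balls of radius $\epsilon_n$. Then w.h.p.\ either $f_\lambda\notin\mathcal F_n$ or $H(f_\lambda,f_0)\le C_0\epsilon_n$.
\end{lemma}

We also use $\|\log(f_\lambda/f_{\lambda'})\|_\infty\le2\|\lambda-\lambda'\|_\infty$, from the appendix of \citep{tang}. Given $A=a$, the prior is
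\[
\lambda=\sum_{j\in\mathbb N_0^d}\xi_j\phi_j,\qquad \phi_j(z)=e^{-a^2z\cdot z/2}\,\frac{a^{|j|}z^j}{\sqrt{j!}},
\]
with independent standard normal $\xi_j$. The $\phi_j$ are an orthonormal basis of the RKHS \citep{shs}, and $|\phi_j|\le1$ on $\mathbb R^d$. Let $\Delta_\rho\subset\mathbb C^d$ be the closed polydisc of radius $\rho$ about $0$.

\begin{lemma}\label{lem:mass}
Let $\rho\ge2$ and $m=\lceil(2d+3)\ell/\log\rho\rceil$, and suppose $2(m+1)\le a^2\rho^2\le4\ell$. Let $h$ be holomorphic near $\Delta_\rho$ and real at real points, with $|h|\le t\le n$ on $\Delta_\rho$. Then, for large $n$,
\[
-\log\Pi(\|\lambda-h\|_\infty\le1/n\mid A=a)\le C_d\,(\ell m^d+t^2\ell^{d/2}).
\]
\end{lemma}

\begin{proof}
Taylor expansion of $he^{a^2\zeta\cdot\zeta/2}$ gives $h=\sum h_j\phi_j$. By Cauchy's estimate, $|h_j\phi_j|\le n^{2d+1}\rho^{-|j|}$ on $\Omega$, and $|\phi_j|$ obeys the same bound. Thus the terms with $\max_ij_i>m$ contribute $O(n^{-2})$ to $h$, and $O(n^{-2})$ in expected supremum norm to $\lambda$.

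The $\phi_j$ are orthogonal on $\Delta_\rho$ for the measure $(a^2/\pi)^de^{-2a^2|\operatorname{Im}\zeta|^2}d\zeta$, whose total mass is $O((a\rho)^d)$. Their squared norms are $\prod_i\Pr\{\mathrm{Gamma}(j_i+1)\le a^2\rho^2\}$. By Markov's inequality, these are at least $2^{-d}$ when $\max_ij_i\le m$. Hence $\sum h_j^2\lesssim t^2\ell^{d/2}$ over such $j$. The probability that $|\xi_j-h_j|\le n^{-2}$ for all these $j$ is at least $e^{-\sum h_j^2/2}(cn^{-2})^{(m+1)^d}$.
\end{proof}

In the setting of Theorem~\ref{thm:fixed}, take $h=g-\ell$ and $\rho^2=\ell/\sqrt{\log\ell}$. Then $\|\log(f_h/f_0)\|_\infty\lesssim1/n$ and $t=n^{o(1)}$, so $-\log p_n\le n^{o(1)}$.

In the setting of Theorem~\ref{thm:hier}, put $t_\rho=1+\max_{\Delta_\rho}|g|$. Call $\rho=\rho_n$ \emph{admissible} if it exceeds a sufficiently large constant, $\rho\le\ell^{1/4}$ and $t_\rho\le\sqrt\ell$. The function $h=g-t_\rho-\log(1-e^{g-t_\rho})$ has $f_h=f_0$ and $|h|\le2t_\rho$ on $\Delta_\rho$. Lemma~\ref{lem:mass} with $a\in[\sqrt\ell/\rho,2\sqrt\ell/\rho]$ and (H2) give, for large $n$,
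\begin{equation}\label{eq:mass}
-\log p_n\le C_1\ell^{d+1}/(\log\rho)^d,
\end{equation}
with $C_1$ independent of the admissible $\rho$.

\begin{lemma}\label{lem:c2}
In Theorems~\ref{thm:fixed} and~\ref{thm:hier}, fix an integer $k$ and $\eta>0$. There is $K=n^{o(1)}$ such that, w.h.p.,
\[
A\le K,\qquad\|\lambda\|_{C^k(\Omega)}\le K,\qquad|\lambda(\zeta)|\le Ke^{5A^2|\zeta|^2}\text{ on }\mathbb C^d,\qquad\|\log(f_\lambda/f_0)\|_{C^2(\Omega)}\le n^{-1/2+\eta}.
\]
\end{lemma}

\begin{proof}
Let $b=\log(n/p_n)=n^{o(1)}$. Outside prior probability $Ce^{-b^2/2}$, the following hold: $A$ is at most a power of $b$; $|\xi_j|\le b2^{|j|}$ for all $j$; and $\|\lambda\|_{H^{k+d}(\Omega)}\lesssim b(1+A)^{k+d}$. Lemma~\ref{lem:gv}(a), Sobolev embedding and Cauchy--Schwarz in the series give the first three bounds.

We may take $k$ as large as we like. A $C^k$ ball of radius $K$ has $\epsilon$-entropy $O((K/\epsilon)^{d/k})$. By Lemma~\ref{lem:gv}(b), $F=\sqrt{f_\lambda/f_0}-1$ satisfies $\|F\|_2\le n^{-k/(2k+d)+o(1)}$.

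All derivatives of $\log\sigma$ are bounded. So the derivatives of $\log(f_\lambda/f_0)$ of orders $1$ to $k$ are at most $n^{o(1)}$. Since $f_\lambda$ integrates to one, this forces $f_\lambda\le n^{o(1)}$, and then $\|F\|_{C^k}\le n^{o(1)}$. Interpolation between $L^2$ and $C^k$, with $k$ large, gives the last bound.
\end{proof}

\subsection{Bounded lengthscales}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
\emph{Upper bound.} Choose a coordinate of $y$ in which no derivative of $g$ vanishes identically, and denote differentiation in it by primes. Fix $\eta<1/4$ and an integer $k>2/\eta$. By analyticity, there is a compact set $\mathcal X_\eta$ of probability at least $1-\eta$ with this property: above each $x\in\mathcal X_\eta$ lies a point $z_0=(x,y)$ where $|g'|$ and $|g^{(k+1)}|$ exceed a fixed positive constant. Restrict all functions to the complex line through $z_0$ in the chosen coordinate $\zeta$, with $z_0$ at $\zeta_0\in[0,1]$. The estimates below are uniform in $x$.

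Put $\epsilon=n^{-1/2+\eta}$ and abbreviate $\sigma(\lambda)$ to $\sigma$. On $[0,1]$, Lemma~\ref{lem:c2} gives
\begin{equation}\label{eq:ode}
g'=(1-\sigma)\lambda'+O(\epsilon),\qquad g''=(1-\sigma)\lambda''-\sigma(1-\sigma)\lambda'^2+O(\epsilon).
\end{equation}
Let $u$ and $v$ be the Taylor polynomials of $\lambda'$ and $\lambda'-g'$ of degree $m=\lceil C\ell/\log\ell\rceil$. Both functions are at most $n^{O(1)}$ on $|\zeta|\le\sqrt\ell$. For $C$ large, the truncation errors and their derivatives are therefore below $1/n$ on $|\zeta|\le\ell^{1/4}$. Define
\[
\mathcal W=v'u-vu'-(u-v)uv.
\]
Before truncation this is $g'\lambda''-g''\lambda'-g'\lambda'(\lambda'-g')$. On substituting \eqref{eq:ode}, the main terms cancel, so $|\mathcal W|\le\epsilon n^{o(1)}$ on $[0,1]$. Let $\rho=\ell^\eta$. Bernstein's bound on the growth of a polynomial off an interval gives
\[
|\mathcal W|\le\epsilon n^{o(1)}(C\rho)^{3m}=n^{-1/2+O(\eta)}\qquad\text{on }|\zeta-\zeta_0|\le\rho+1.
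\]

Suppose that $|uv|(\zeta_0)\ge n^{-1/2+C'\eta}$ for a large constant $C'$. Let $\zeta_1,\zeta_2,\dots$ be the at most $2m$ roots of $uv$. Averaging over radii gives $\rho'\in[\rho,\rho+1]$ with $\sum_i\big|\rho'-|\zeta_i-\zeta_0|\big|^{-1/2}\le6m$. On the circle $|\zeta-\zeta_0|=\rho'$ we then have
\[
\Big|\frac{u'}u\Big|+\Big|\frac{v'}v\Big|\le36m^2,\qquad
\frac{|uv|(\zeta_0)}{|uv|(\zeta)}\le\prod_i\Big(1+\frac{\rho'}{|\zeta-\zeta_i|}\Big)\le(\rho')^{2m}e^{12m}=n^{O(\eta)}.
\]
Since $u-v=v'/v-u'/u-\mathcal W/(uv)$, it follows that $|g'|\le\ell^2$ on the circle. Cauchy's estimate gives $|g^{(k+1)}(z_0)|\lesssim\ell^{2-k\eta}\to0$, a contradiction.

Hence $|uv|(\zeta_0)\le n^{-1/2+O(\eta)}$. By \eqref{eq:ode}, at $\zeta_0$ we have $uv=\sigma\lambda'^2+O(\epsilon n^{o(1)})$ and $|\lambda'|\ge|g'|/2$. So $Z_\lambda(x)\asymp\sigma(\lambda(z_0))\le n^{-1/2+O(\eta)}$. The constant in $O(\eta)$ does not depend on $\eta$, which proves the upper bound.

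\emph{Lower bound.} Let $d=1$, $A=a$, and $g=\sum g_j\phi_j\neq0$ with $\sum g_j^2<\infty$. Then $|g(\zeta)|\le Ce^{a^2|\zeta|^2}$. Also $g$ vanishes at infinity on $\mathbb R$, so it is not a polynomial. Write $1=\sum c_j\phi_j$, where $c_{2i}^2=\binom{2i}i4^{-i}$ and $c_{2i+1}=0$. Then $S(m)=\sum_{j\le m}c_j^2\sim c\sqrt m$. For small $\theta>0$, set
\[
m_+=(1+\theta)\ell/\log\ell,\qquad m_-=(1-4\theta)\ell/\log\ell.
\]

The function $h=g-\frac\ell2\sum_{j\le m_+}c_j\phi_j$ is within $n^{-1/2}$ of $g-\ell/2$. Thus $\|\log(f_h/f_0)\|_\infty\lesssim n^{-1/2}$. The Cameron--Martin bound, and Lemma~\ref{lem:mass} for the ball about zero, give
\begin{equation}\label{eq:sharp}
-\log p_n\le(\tfrac18+o(1))\,\ell^2S(m_+).
\end{equation}

Define $t$ by $Z_\lambda=e^{-t}\int\pi_0e^g$. By Lemma~\ref{lem:c2} and the upper bound, w.h.p.\ $\lambda-g+t=O(n^{-1/2+\theta})$ on $[0,1]$. Truncation and Bernstein's bound, as above, show that $(\lambda-g+t)e^{a^2\zeta^2/2}$ is at most $n^{-1/2+\theta+o(1)}$ on the unit disc. Its Taylor coefficients are $(\xi_j-g_j+tc_j)a^j/\sqrt{j!}$. Hence $|\xi_j-g_j+tc_j|\le n^{-\theta/2}$ for all $j\le m_-$.

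If $t\ge(\frac12+\eta)\ell$, it follows that $\sum_{j\le m_-}\xi_j^2\ge(1-o(1))(\frac12+\eta)^2\ell^2S(m_-)$. This chi-squared event has prior probability at most
\[
\exp\{-(\tfrac12-o(1))(\tfrac12+\eta)^2\ell^2S(m_-)\}.
\]
For $\theta$ small relative to $\eta$, it is excluded by \eqref{eq:sharp} and Lemma~\ref{lem:gv}(a).
\end{proof}

\subsection{Gamma-type priors on the inverse lengthscale}

\begin{lemma}\label{lem:A}
In Theorem~\ref{thm:hier}, there is $\kappa\in(0,1)$ such that for every admissible $\rho$, w.h.p.\ $A\le\sqrt\ell/\rho^\kappa$.
\end{lemma}

\begin{proof}
Choose a box $B\subset\Omega$, a point $y_0$ and $c>0$ such that $g(x,y)\le g(x,y_0)-c$ on $B$. Shrink $B$ so that each coordinate of $y_0$ lies outside the corresponding side. If $\|\log(f_\lambda/f_0)\|_\infty\le n^{-1/3}$, then on $B$,
\begin{equation}\label{eq:pin}
\lambda(x,y)=\logit\big\{\sigma(\lambda(x,y_0))\,e^{g(x,y)-g(x,y_0)}\big\}+O(n^{-1/3}).
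\end{equation}
Form a product grid from $m\le\ell$ equally spaced points on each side of $B$, together with the coordinates of $y_0$. We bound the smallest eigenvalue of the prior covariance matrix on this grid.

First let $A=a_0=\sqrt\ell/\rho^\kappa$, and consider one coordinate, with nodes $s_i$. The Lagrange polynomials $q_i$ have coefficients of total size at most $C^m$. So the cardinal functions $e^{-a_0^2(s^2-s_i^2)/2}q_i(s)$ have RKHS norm at most $e^{a_0^2/2}(C\rho^\kappa)^m$. By duality, the smallest eigenvalue in one coordinate is at least $e^{-a_0^2}(C\rho^\kappa)^{-2m}$. The full matrix is a Kronecker product of $d$ such matrices.

For $a_0\le A\le K$, the spectral density is at least $(a_0/K)^d=n^{-o(1)}$ times that at $a_0$. Take $m=\lfloor c'\ell/(\kappa\log\rho)\rfloor$ with $c'$ small. When $\rho^\kappa$ is large, the smallest eigenvalue is then at least $n^{-1/3}$ for all these $A$.

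Condition on the grid values with $y=y_0$. The $m^d$ grid values in $B$ have conditional density at most $n^{m^d/6}$. So the prior probability that $a_0\le A\le K$ and \eqref{eq:pin} holds is at most
\[
(Cn^{-1/6})^{m^d}\le\exp\{-c''\ell^{d+1}/(\kappa\log\rho)^d\}.
\]
Choose $\kappa$ with $c''\kappa^{-d}>2C_1$. Then \eqref{eq:mass} and Lemmas~\ref{lem:gv}(a) and~\ref{lem:c2} give the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hier}]
Choose a coordinate $\zeta$ of $y$, and fix its other coordinates, so that $g'=\partial g/\partial\zeta$ is not identically zero in $(x,\zeta)$. By analyticity, there is a compact $\mathcal X_\eta$ of probability at least $1-\eta$ on which $g(x,\cdot)$ is nonconstant. For $x\in\mathcal X_\eta$, put $c=Z_\lambda(x)/\int\pi_0e^gdy$, which is at most a constant $C$. Consider the entire function of $\zeta$
\[
F=(1-ce^g)\lambda'-g'.
\]
Let $\rho$ be admissible. By Lemmas~\ref{lem:c2} and~\ref{lem:A}, w.h.p.\ $|F|\le n^{-1/3}$ on $[0,1]$, and $|F|\le n^{C\rho^{-\kappa}+o(1)}$ on $|\zeta|\le\rho^{\kappa/2}$.

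The Green function of $\mathbb C\setminus[0,1]$ is $\log|\zeta|+O(1)$ at infinity. Hence the harmonic measure of $[0,1]$ in this disc is at least $1/3$ at all points with $|\zeta|\le\rho^{\kappa/4}$. The two-constants theorem gives $|F|\le n^{-1/10}$ there. Thus, w.h.p.\ and for all $x\in\mathcal X_\eta$,
\begin{equation}\label{eq:roots}
\text{every root of }ce^g=1\text{ with }|\zeta|\le\rho^{\kappa/4}\text{ has }|g'|\le n^{-1/10}.
\end{equation}

A nonconstant entire function takes all but finitely many values at some point where its derivative is nonzero. This is clear for polynomials, and otherwise there are at most two exceptions \citep[Chapter 2]{hayman}. One of the values $\log(1/c)+2\pi ij$, $j\in\mathbb Z$, is therefore taken at such a point, so $ce^g=1$ has a simple root.

Simple roots move continuously with $(x,c)$. Fix $c_0>0$. By compactness of $\mathcal X_\eta\times[c_0,C]$, such roots can be chosen with bounded modulus and with $|g'|$ bounded below. For a large fixed $\rho$, \eqref{eq:roots} then forces $c<c_0$. This proves the first claim.

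If $g$ is a polynomial, choose $\mathcal X_\eta$ so that its leading coefficient in $\zeta$ does not vanish. Let $p\ge1$ be its degree in $\zeta$. For small $\gamma_0>0$, $\rho=\ell^{\gamma_0}$ is admissible. By the first claim, $t=\log(1/c)$ is large. The roots of $g=t$ then have modulus $\asymp t^{1/p}$ and satisfy $|g'|\gtrsim1$. So \eqref{eq:roots} gives $t\gtrsim\ell^{\gamma_0\kappa/4}$.
\end{proof}

\section{Mat\'ern kernels}\label{app:mat}

We split $\lambda$ into low frequencies $U$ and high frequencies $V$. The part $U$ determines the acceptance probability. Given $U$, the integral over $V$ is nearly Gaussian, and we compute it to leading order, uniformly in $U$.

\subsection{Scales and notation}

We treat case (i) as $\beta=\alpha$ and $\nu_k=\nu=0$. Put
\[
s=\alpha+d/2,\quad L=n^{1/(2s)},\quad J=L^d,\quad\epsilon=L^{-\beta},\quad E=n\epsilon^2\ge J,\quad\vartheta=L^{(d/2-\beta)/2}.
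\]
For a small $\kappa>0$, set $S=n^\kappa$, $R_1=S^{2s+2}$ and $R=R_1^{24s+4}$. These define three frequency cutoffs,
\[
D=L/R\ \ll\ D_1=L/R_1\ \ll\ D_2=L/S.
\]
The symbol $\delta$ denotes any quantity that is $O(R^Cn^{-c})$ with $C,c>0$ independent of $\kappa$. For example, $\vartheta=\delta$. Only finitely many such bounds occur, and we fix $\kappa$ so small that all are $o(1/R)$. Implied constants may depend on $G$.

Let $W$ be the part of $G$ with frequencies $|k|>D_2$. Let $f^\circ$ be the density obtained from $g^\circ=g-W$ in place of $g$. Almost surely, the standardized coefficients of $G$ are $O(\sqrt{\log(2+|k|)})$. Since $\beta>d/2$, $f^\circ$ is bounded above and below and H\"older continuous, uniformly in $n$. For the same reason, $\|W\|_\infty\lesssim R\vartheta^2$ and $\|W\|_2\lesssim R\epsilon$.

Unmarked norms and inner products of functions are those of $L^2(f^\circ)$. We write $Ph=h-\E_{f^\circ}[h|x]$, and
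\[
\Gn h=n^{-1/2}\sum_i\Big\{h(z_i)-\int hf_0\Big\},\qquad\LR(\lambda)=\prod_i\frac{f_\lambda}{f_0}(z_i).
\]

Write $\lambda=U+V$, where $U$ has the frequencies $|k|\le D$. Let $\xi$ be the standard normal coordinates of $V$ in the real Fourier basis. The norms $\|V\|_\infty$ and $\|V\|_2$ have weak variances $O(D^{-2\alpha})$ and $O(D^{-2s})$, and means $O(D^{d/2-\alpha})$ and $O(D^{-\alpha})$. By Gaussian concentration,
\begin{equation}\label{eq:G}
\mathcal G=\{\|V\|_\infty\le R^{2s+1}\vartheta^2,\ \|V\|_2\le R^{2s+1}\epsilon\}\quad\text{has}\quad\Pi(\mathcal G^c)\le2e^{-cR^{2s+2}E}.
\end{equation}
Let $\mathcal N$ be a $1/n$-net of $\{\|U\|_\infty\le n\}$ in the supremum norm. We include in it one point $U^*$, depending only on $g^\circ$ and chosen below. Then $\log|\mathcal N|\le b:=CD^d\log n$. Define
\[
\mathcal I(U)=\int_{\mathcal G}\LR(U+V)\,d\Pi(V).
\]
Moving $U$ by $1/n$ changes $\log\mathcal I(U)$ by at most $2$.

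Call $U$ \emph{near} if $H(f_U,f^\circ)\le R^{2s+2}\epsilon$. For near $U$, let $w=1-\sigma(U)$. Split $\log(f_U/f^\circ)=u+j$, where $u$ keeps the values of modulus at most $\vartheta$ and is zero elsewhere. Then $\|u\|\lesssim R^{2s+2}\epsilon$. Set
\[
m=\sqrt n\,(u-PW),\quad B\xi=\sqrt n\,P(wV),\quad T=BB^*,\quad Q=\langle m,(I+T)^{-1}m\rangle.
\]
Finally, let $\varphi(t)=\log(1+t)-t/(1+t)$, which is nonnegative and increasing for $t\ge0$.

\subsection{Integrating out the high frequencies}

\begin{lemma}\label{lem:quad}
For near $U$ and $V\in\mathcal G$,
\[
\log\LR(U+V)=\mathcal L(\xi)+\sqrt n\,\Gn\rho+\Xi+\delta E,\qquad\mathcal L(\xi)=\Gn(m+B\xi)-\tfrac12\|m+B\xi\|^2.
\]
Here $\Xi=\sum_ij(z_i)-n\int(e^j-1)f_0$. The function $\rho=\rho_{U,V}$ does not depend on the data, and $\|\rho\|_\infty=\delta$, $\|\rho\|=\delta\epsilon$.
\end{lemma}

\begin{proof}
Let $v=\log(f_{U+V}/f_U)$ and $v_0=\log(f_0/f^\circ)$. Let $t(x)$ be the $L^1$ distance between $f_U(\cdot|x)$ and $f^\circ(\cdot|x)$, so that $\|t\|\le2H(f_U,f^\circ)$. Uniformly in $U$, $\log\sigma(U+V)-\log\sigma(U)=wV+O(V^2)$. Expanding the normalizer as well gives
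\begin{equation}\label{eq:taylor}
|v-P(wV)|\lesssim\|V\|_\infty\big(|V|+\E_{f^\circ}[\,|V|\mid x]+t(x)\big).
\end{equation}
Similarly, $|v_0-PW|\lesssim\|W\|_\infty\E_{f^\circ}[\,|W|\mid x]$. Put $h=u+v-v_0$ and $\rho=h-(m+B\xi)/\sqrt n$. The bounds on $\rho$ follow.

Since $f_{U+V}=f_0e^{j+h}$ integrates to one,
\[
\log\LR(U+V)=\Xi+\sqrt n\,\Gn h-n\int(e^h-1-h)f_0-n\int(e^j-1)(e^h-1)f_0.
\]
We have $\|h\|_\infty=\delta$, $\|h\|\le R^C\epsilon$ and $f_0=(1+\delta)f^\circ$. So $n\int(e^h-1-h)f_0=\frac12\|m+B\xi\|^2+\delta E$. Where $j\ne0$, we have $u=0$, $|h|\le R^C\vartheta^2$ and $|e^j-1|\lesssim(e^{j/2}-1)^2/\vartheta$. The last term is thus $O(R^C\vartheta\,nH^2(f_U,f^\circ))=\delta E$.
\end{proof}

\begin{lemma}\label{lem:int}
W.h.p., every near $U\in\mathcal N$ satisfies
\[
-2\log\mathcal I(U)\ge\tr\varphi(T)+(1-1/S)Q-CE/S.
\]
Those with $j=0$ and $\|m\|^2\lesssim R^{2s}E$ also satisfy
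\[
-2\log\mathcal I(U)\le\tr\varphi(T)+(1+1/S)Q+CE/S.
\]
\end{lemma}

\begin{proof}
For fixed $U$, each bound below fails with probability $O(e^{-2b})$, so a union bound over $\mathcal N$ applies.

Define $Y(z)\in\ell^2$ by $\langle Y(z),a\rangle=(B(I+B^*B)^{-1/2}a)(z)$. Completing the square gives
\begin{equation}\label{eq:gauss}
2\log\int e^{\mathcal L}d\Pi=-\log\det(I+T)+\|\Gn Y\|^2+2\Gn m'-Q,\qquad m'=(I+T)^{-1}m.
\end{equation}
Since $B^*B\le C\operatorname{diag}(n\tau_k)$, we have $\tr T(I+T)^{-1}\le\log\det(I+T)\lesssim J$.

Under $f^\circ$, $Y$ is centered with covariance $B^*B(I+B^*B)^{-1}\le I$. Passing to $f_0$ changes all variances by a factor $1+\delta$. Also $\sup_z\|Y(z)\|\lesssim\sqrt nD^{-\alpha}$, and $D^{-\alpha}\sqrt J=\delta$. Talagrand's inequality shows that $\|\Gn Y\|$ has variance $O(1)$ and is within $C\sqrt b$ of its mean. Therefore
\[
\|\Gn Y\|^2=\tr T(I+T)^{-1}+O(\sqrt{Jb})+\delta J.
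\]
Next, $\|m'\|^2\le Q$. The identity $m'=m-B(I+B^*B)^{-1}B^*m$ gives $\|m'\|_\infty\lesssim\|m\|_\infty+\sqrt nD^{-\alpha}\|m\|=\delta\sqrt n$. By Bernstein's inequality, $2|\Gn m'|\le Q/S+CSb$. So \eqref{eq:gauss} is within $Q/S+CE/S$ of $-\tr\varphi(T)-Q$.

It remains to control the other terms in Lemma~\ref{lem:quad}. Since $\E e^{\Xi}\le1$, we have $\Xi\le2b$, and $\Xi=0$ when $j=0$. Let $\mu$ be the probability measure proportional to $e^{\mathcal L}d\Pi$. Another Gaussian integration gives
\[
\log\int(d\mu/d\Pi)^2d\Pi\le\log\det(I+T)+2\|\Gn Y\|^2+2\|m\|^2\lesssim J+\|m\|^2\lesssim R^{C_2}E
\]
for a constant $C_2$. Put $p=R^{C_2+1}$ and $\Delta=\sqrt n\,\Gn\rho$. For $V\in\mathcal G$ we have $p\|\rho\|_\infty=\delta$, so $\E e^{2p|\Delta|}\le2e^{Cp^2n\|\rho\|^2}=2e^{\delta E}$. Markov's inequality gives $\int_{\mathcal G}e^{2p|\Delta|}d\Pi\le e^{\delta E+2b}$. By H\"older's inequality,
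\[
\int_{\mathcal G}e^{|\Delta|}d\mu\le\Big(\int(d\mu/d\Pi)^2d\Pi\int_{\mathcal G}e^{2p|\Delta|}d\Pi\Big)^{1/(2p)}\le e^{CE/R}.
\]
This proves the first claim. If $\|m\|^2\lesssim R^{2s}E$, then Cauchy--Schwarz and \eqref{eq:G} give $\mu(\mathcal G)\to1$. The second claim follows from $\int_{\mathcal G}e^{-|\Delta|}d\mu\ge\mu(\mathcal G)^2/\int_{\mathcal G}e^{|\Delta|}d\mu$.
\end{proof}

\subsection{A uniform trace formula}

Given $g^\circ$, the function $\sqrt n\,PW$ has covariance $T_0=\sum_{|k|>D_2}n\nu_k\,Pe_k\otimes Pe_k$, and $\|T_0\|\lesssim S^{2s}E/J$. Define
\[
\Psi_n(f,w)=\frac1{|\T|}\sum_{|k|>D_2}\Big\{\varphi(n\tau_kfw^2)+\frac{n\nu_kf}{1+n\tau_kfw^2}\Big\},\qquad
\mathcal E(U)=\int_\Omega\Psi_n(f^\circ(z),w(z))\,dz.
\]

\begin{lemma}\label{lem:trace}
Uniformly in $U$, $\ \tr\varphi(T)+\tr(I+T)^{-1}T_0=\mathcal E(U)+O(ES^{-1}\log n)$.
\end{lemma}

\begin{proof}
Let $T'$ be defined like $T$, using only the frequencies $|k|>D_1$. Extend functions by zero outside $\Omega$. Then $T'h=P(w\,\mathcal A(wf^\circ Ph))$, where $\mathcal A$ is the Fourier multiplier $n\tau_k1\{|k|>D_1\}$, of norm $O(R_1^{2s})$. The difference $T-T'$ has rank $O(D_1^d)$, and $\|T\|\lesssim n$. Replacing $T$ by $T'$ therefore changes the first trace by $O(D_1^d\log n)$, by interlacing. It changes the second by $O(D_1^d\|T_0\|)=O(E/S^2)$.

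Put $\Lambda=LR^{-1/2}$. Call a function $F$ supported on $\Omega$ \emph{slow} if $\|F\|_\infty\lesssim1$ and $\|F(\cdot+h)-F\|_2\lesssim R^{-1/4}$ for $|h|\le1/\Lambda$. Products of slow functions are slow, and so are uniformly H\"older functions on $\Omega$.

The function $w$ is slow, however large $U$ is. Indeed, on each coordinate line $U$ is a trigonometric polynomial with $O(D)$ intervals of monotonicity, so $w$ has variation $O(D)$. Hence $\|w(\cdot+h)-w\|_2^2\lesssim D|h|$.

Averaging over $h$ shows that the frequencies above $\Lambda$ of a slow function have $L^2$ norm $O(R^{-1/4})$. Call $k=(k_x,k_y)$ \emph{regular} if $|k|>D_1+\Lambda$ and $|k_y|>\Lambda$. For regular $k$ and slow $F$, we obtain in $L^2$
\[
P(Fe_k)=Fe_k+O(R^{-1/4}),\qquad\mathcal A(Fe_k)=n\tau_kFe_k+O(R_1^{2s}R^{-1/4}).
\]
The first holds because integration over $y$ keeps only frequencies whose $y$-component is zero. The second holds because $\tau_{k+l}/\tau_k=1+O(\Lambda/D_1)$ for $|l|\le\Lambda$. Together they give
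\[
T'(Fe_k)=n\tau_kf^\circ w^2Fe_k+O(R_1^{2s}R^{-1/4}).
\]
For $t\in[0,1]$, apply this to the slow function $R_1^{-2s}F/(1+tn\tau_kf^\circ w^2)$. Since $\|(I+tT')^{-1}\|\le1$, we get
\begin{equation}\label{eq:res}
\big\langle P(Fe_k),(I+tT')^{-1}P(Fe_k)\big\rangle=\frac1{|\T|}\int_\Omega\frac{f^\circ F^2}{1+tn\tau_kf^\circ w^2}+O(R_1^{4s}R^{-1/4}).
\end{equation}

Summing the left side with $F=w$ and weights $n\tau_k$, $|k|>D_1$, gives $\tr T'(I+tT')^{-1}$. Summing it with $F=1_\Omega$, $t=1$ and weights $n\nu_k$, $|k|>D_2$, gives $\tr(I+T')^{-1}T_0$. In each case the weights total $O(ER_1^{2s})$. Irregular $k$ carry a fraction $O(\Lambda/D_1)$ of the weight, and both main terms in \eqref{eq:res} are bounded. The total error is $O(ER_1^{6s}R^{-1/4})=O(E/R_1)$.

Finally, use $\varphi(a)=\int_0^1\frac a{1+ta}\,dt-\frac a{1+a}$. The terms with $D_1<|k|\le D_2$, which $\Psi_n$ omits, contribute $O(D_2^d\log n)$.
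\end{proof}

\subsection{Proof of the phase transition}

\begin{proof}[Proof of Theorem~\ref{thm:mat}]
\emph{Step 1: upper bounds on $\mathcal I$.} Condition on $g^\circ$, which determines $u$, $T$ and the set of near $U$. Put $q=\tr(I+T)^{-1}T_0$. By Anderson's inequality and Gaussian concentration in $W$, outside probability $O(e^{-2b})$,
\begin{equation}\label{eq:Q}
\sqrt q-C\sqrt{b\|T_0\|}\ \le\ \sqrt Q\ \le\ \sqrt q+C\sqrt{b\|T_0\|}+\|(I+T)^{-1/2}\sqrt n\,u\|.
\end{equation}
By a union bound and Borel--Cantelli, for almost every $G$ this holds for all large $n$ and all near $U\in\mathcal N$. Since $b\|T_0\|=o(E/S^2)$, Lemmas~\ref{lem:int} and~\ref{lem:trace} give, w.h.p.\ for all these $U$,
\begin{equation}\label{eq:up}
-2\log\mathcal I(U)\ge(1-2/S)\,\mathcal E(U)-ES^{-1/3}.
\end{equation}

If $U$ is not near and $V\in\mathcal G$, then
\[
H(f_{U+V},f_U)\lesssim\|V\|_{L^2(f_U)}\lesssim\|V\|_2+\|V\|_\infty H(f_U,f^\circ)=o(H(f_U,f_0)).
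\]
So all the $f_{U+V}$ lie in a convex Hellinger ball at distance $\gtrsim R^{2s+2}\epsilon$ from $f_0$. The product bound for Hellinger affinities of convex sets \citep[Appendix D]{gv} gives $\E\,\mathcal I(U)^{1/2}\le\exp(-cR^{4s+4}E)$. Hence w.h.p.\ $\mathcal I(U)\le e^{-RE}$ for all such $U\in\mathcal N$.

\emph{Step 2: a comparison point.} Extend $g_1$ to $\T$, and replace it in $g^\circ$ by a smooth Fourier truncation at $D_2$. This gives a uniformly bounded trigonometric polynomial $\tilde g$ with
\[
\|\tilde g-g^\circ\|_\infty\lesssim D_2^{-\beta_1}=\delta\epsilon,\qquad\|\tilde g\|_{H^s}^2\lesssim D_2^{2(s-\beta)}\log n\le ES^{-1}\log n.
\]
In case (iii), let $\lambda^*=\tilde g-\log n$. In cases (i) and (ii), fix a trigonometric polynomial $\chi(x)$ with $g+\chi<0$ on $\Omega$. Let $\lambda^*=F(\tilde g+\chi)$, where $F\in C^\infty(\mathbb R)$ equals $\logit(e^t)$ near the range of $g+\chi$ on $\Omega$. We take $\chi$ and $F$ from fixed countable families, that of the $\chi$ being uniformly dense. Then \eqref{eq:Q} holds almost surely for all choices at once.

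Moser's composition inequality \citep[Theorem 2.87]{bcd} states that $\|F(h)\|_{H^s}\le C(F,\|h\|_\infty)(1+\|h\|_{H^s})$. Thus in every case
\[
\|\lambda^*\|_{H^s}^2\lesssim ES^{-1}\log n,\qquad\|\log(f_{\lambda^*}/f^\circ)\|_\infty=\delta\epsilon.
\]
The $H^s(\T)$ norm is equivalent to the RKHS norm. Split $\lambda^*=U^*+V^*$ at frequency $D$. Then $\|V^*\|_\infty\lesssim R^\alpha\vartheta^2$ and $\|V^*\|_2\lesssim R^s\epsilon$. So $U^*$ is near, with $j=0$ and $\|m\|^2\lesssim R^{2s}E$.

By \eqref{eq:taylor}, $\|u+P(wV^*)\|=\delta\epsilon$ at $U^*$. Since $\|(I+T)^{-1/2}B\|\le1$, the last term in \eqref{eq:Q} is $O(\sqrt{ES^{-1}\log n})$ there. Also $1-\sigma(U^*)$ is bounded below on $\Omega$, so $\mathcal E(U^*)\lesssim E$. Lemmas~\ref{lem:int} and~\ref{lem:trace} now give, w.h.p.,
\[
-2\log\mathcal I(U^*)\le\mathcal E(U^*)+ES^{-1/3}.
\]
By the Cameron--Martin bound, $\Pi(\|U-U^*\|_\infty\le1/n)\ge\exp(-CES^{-1}\log n-Cb)$. Therefore
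\[
\int\LR\,d\Pi\ge\exp\{-\tfrac12\mathcal E(U^*)-ES^{-1/3}\}\ge e^{-CE}.
\]

The events $V\notin\mathcal G$ and $\|U\|_\infty>n$ have prior probability at most $e^{-RE}$. By Markov's inequality and the last display, they fail w.h.p. Combining the same display with Step~1, we conclude that w.h.p.\ $\lambda$ is uniformly within $\delta$ of a near $U\in\mathcal N$ with
\begin{equation}\label{eq:var}
\mathcal E(U)\le\mathcal E(U^*)+CES^{-1/3}.
\end{equation}
For this $U$, $\|Z_\lambda-Z_U\|_\infty=\delta$. By Hoeffding's inequality over $\mathcal N$, the averages in the theorem, evaluated at $Z_U$, differ from their $p_A$-integrals by $O(\sqrt{b/n})=\delta$. It remains to bound those integrals using \eqref{eq:var}.

\emph{Step 3: case (iii).} The $\varphi$-terms of $\Psi_n$ sum to $O(J)=\delta E$. The other terms are decreasing in $w$. Those with $L\le|k|\le2L$ show that their sum exceeds its value at $w=1$ by at least $cE(1-w)$. At $U^*$ we have $w=1-O(1/n)$. So \eqref{eq:var} gives $\int_\Omega\sigma(U)\lesssim S^{-1/3}$, and hence $\int Z_U\,p_A\lesssim n^{-\kappa/3}$.

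\emph{Step 4: cases (i) and (ii).} Now $E=J$, and $\Psi_n/J$ is a Riemann sum in $k/L$. In the limiting integral, substitute $t=\tau fw^2|k/L|^{-2s}$ and use
\[
\omega\int_0^\infty\varphi(t)\,t^{-\omega-1}dt=\frac{(1-\omega)\pi}{\sin\pi\omega},\qquad
\omega\int_0^\infty\frac{t^{-\omega}}{1+t}\,dt=\frac{\omega\pi}{\sin\pi\omega}.
\]
This gives $\Psi_n(f,w)/J\to c_*f^\omega\psi(w)$ for a constant $c_*>0$, uniformly for $f$ and $w$ in compact subsets of $(0,\infty)$. The $\varphi$-terms converge uniformly down to $w=0$, and the other terms are decreasing in $w$. Hence, for every $K$,
\[
\Psi_n(f,w)/J\ge c_*f^\omega\min\{\psi(w),K\}-o(1)\qquad\text{uniformly for }w\in[0,1].
\]

Since $U$ is near, $\|\sigma(U)-Z_Ur\|_1\to0$. Put $\bar Z=\min(Z_U,1/M)$. As $\sigma\le1$ and $r$ is uniformly continuous, $\|Z_U-\bar Z\|_1\to0$. Also $f^\circ\to f_0$ and $\sigma(U^*)\to c_\chi r$ uniformly, where $c_\chi=e^\chi\int\pi_0e^gdy$. Let $\Phi^K_x$ be $\Phi_x$ with $\psi$ replaced by $\min(\psi,K)$. Then \eqref{eq:var} gives, for each $K$ and $\chi$,
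\begin{equation}\label{eq:final}
\int\Phi_x^K(\bar Z(x))\,dx\le\int\Phi_x(c_\chi(x))\,dx+o(1).
\end{equation}

The infimum over $\chi$ of the integral on the right is $\int\min\Phi_x\,dx$. To see this, note that $\Phi_x$ is continuous with values in $[0,\infty]$. By dominated convergence, restricting $c$ to $[\eta/M,(1-\eta)/M]$ changes the integrated minimum by $o(1)$ as $\eta\to0$. On this range $\Phi$ is bounded and jointly continuous, so a measurable minimizer can be approximated in measure by functions $c_\chi$.

The continuous functions $\Phi_x^K$ increase to $\Phi_x$, so their minima over any compact set increase to those of $\Phi_x$. Apply this to $[0,1/M(x)]$ and to its subset at distance at least $\eta$ from $\argmin\Phi_x$. For each $\eta>0$ we obtain $K$ and $c_\eta>0$ such that
\[
\int\Phi^K_x(\bar Z(x))\,dx\ge\int\min\Phi_x\,dx+c_\eta
\]
whenever $\dist(\bar Z(x),\argmin\Phi_x)\ge\eta$ on a set of measure at least $\eta$. For a suitable $\chi$, this contradicts \eqref{eq:final}, which proves (ii). In case (i), $\psi$ is strictly increasing, so $\argmin\Phi_x=\{1/M(x)\}$.
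\end{proof}

\end{document}
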